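# Robust Linear Estimation of N Real Signals in Exchangeable Noise: A Three-Signal Reduction, a Polynomial Algorithm and a Parity Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear estimator that minimizes the worst-case mean-squared error (MSE) for $N$ real, individually norm-bounded signals, when the model matrix and the exchangeable noise covariance are both uncertain. Beck, Ben-Tal and Eldar proposed a semidefinite program (SDP) for this problem. We show that it is exact for even $N$ but can fail for every odd $N\ge3$, and we solve the problem for all $N$. The main step shows that, for permutation-symmetric estimators and arbitrary compact uncertainty sets, some worst-case input consists of three vectors with multiplicities $\lfloor N/2\rfloor$, $\lfloor N/2\rfloor$ and $N \bmod 2$. It follows that an $\varepsilon$-optimal estimator can be computed in time polynomial in the data size, $\log N$ and $\log(1/\varepsilon)$. The algorithm allows coupling between the channels, any fixed number of norm-bounded perturbation blocks, and any joint uncertainty in the covariance and cross-covariance for which the worst-case variance can be evaluated efficiently. Finally, for every odd $N\ge3$ and every signal dimension at least six, we give instances of the original problem whose worst-case MSE has no semidefinite representation of any size.

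**Key words.** Minimax Mean-Squared Error – Multiple Signals – Robust Estimation – Block Circulant Matrices – Semidefinite Representability

## 1. Introduction and Summary of Main Results

### 1.1. Minimax MSE Estimator: Multiple Signals with Uncertain Data

Suppose that unknown vectors $x_1,\dots,x_N\in\mathbb R^m$, $N\ge2$, are observed through

$$y_i=Hx_i+w_i,\qquad 1\le i\le N. \tag{1}$$

Here $H\in\mathbb R^{n\times m}$, and each signal satisfies $\|x_i\|_T=(x_i^TTx_i)^{1/2}\le L$ for given $T\succ0$ and $L>0$. The noise has zero mean, covariance $E(w_iw_i^T)=C$ and cross-covariance $E(w_iw_j^T)=B$ for $i\ne j$. A *robust MSE estimator* is a linear map $\hat x=Gy$ of the stacked observations that minimizes the largest MSE over all admissible signals, models and covariances.

Eldar, Ben-Tal and Nemirovski [9] solved the single signal problem with uncertain $H$ by an SDP. Beck, Ben-Tal and Eldar [2] considered (1) with $H$ and $C$ in Frobenius balls and $B$ known. They showed that $G$ may be taken to have one block repeated on the diagonal and another repeated off it. Their main result [2, Theorem 3] asserts that an SDP of size independent of $N$ yields these two blocks. Block circulant models with a weighted norm bound on the whole input are treated in [3].

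Later work covers much larger classes of problems by minimizing upper bounds on the risk. Juditsky and Nemirovski [15] allow signal sets that include products of ellipsoids, together with convex sets of covariances, and obtain guarantees up to logarithmic factors. Structured norm-bounded model uncertainty is treated in the same spirit in [14, 4]. These guarantees are approximation factors, whereas our aim is the exact linear minimax estimator.

### 1.2. Minimax MSE Estimator: The Role of Parity

The derivation in [2] replaces the $N$ norm constraints by their sum. Its justification [2, Lemma 3] uses Fourier eigenvectors whose blocks have equal norms. These vectors are in general complex, while the signals are real. For even $N$, alternating signs provide a real substitute. An odd number of signs, however, cannot sum to zero. This obstruction is familiar for exchangeable binary variables; see, e.g., [16].

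We show that the conclusion of [2, Theorem 3] fails too. For every odd $N\ge3$, the worst-case MSE of the SDP estimator can exceed the optimum by a factor arbitrarily close to $N^2/(N^2-1)$, and it never exceeds it by more (Theorem 1 and Section 4.1). Failure also occurs in an ordinary model of white noise plus common interference (Section 4.2).

### 1.3. Minimax MSE Estimator: The Solution for Every N

We work with the more general model

$$y_i=Hx_i+K\sum_{j\ne i}x_j+w_i, \tag{2}$$

in which all of $H,K,C,B$ may be uncertain. There are three main results.

1. **Three signals suffice** (Theorem 2). For arbitrary compact uncertainty sets, every estimator of the above two-block form has a worst-case input made of three vectors with multiplicities $\lfloor N/2\rfloor,\lfloor N/2\rfloor,N\bmod2$. Two vectors do not suffice in general.

2. **The exact problem is polynomially solvable** (Theorem 3). Suppose that the model uncertainty consists of a fixed number of norm-bounded blocks and that the worst-case variance can be evaluated efficiently. Then an $\varepsilon$-optimal estimator can be computed in time polynomial in the data size, $\log N$ and $\log(1/\varepsilon)$. The problem of [2] is the case of one block, $K=0$ and known $B$.

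3. **For odd $N$ there is in general no SDP representation** (Theorem 4). Take the uncertainty sets of [2], with $N\ge3$ odd, $m\ge6$, $n\ge2m$ and $T=I$. Let the radius of the model uncertainty be positive and at most half the least singular value of the nominal model. Then the worst-case MSE, as a function of the estimator, is not semidefinite representable.

The first result is related to the degree principle for multisymmetric polynomials of Görlach, Riener and Weisser [11]. That principle concerns one joint norm constraint, gives a general bound on the number of distinct vectors that is exponential in $m$, and leaves the multiplicities open. Here both the number and the multiplicities are independent of $m$.

The second result combines the first with an algorithm of Grigoriev and Pasechnik [12], which builds on Barvinok [1]. Bienstock [6] used such algorithms earlier for quadratic optimization with few constraints. Our statement concerns complexity, and we make no claim of practical speed. The third result uses the approach to nonrepresentability developed by Scheiderer [17] and Fawzi [10].

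### 1.4. Organization of the Paper

Section 2 formulates the problem. Section 3 compares it with the SDP of [2], and Section 4 gives examples. The three main results are proved in Sections 5, 6 and 7. The appendices contain two lemmas on semidefinite representations and the known results that we use.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1$ for the vector of ones. A bar over a vector denotes the average over the $N$ channels. The *elementary block circulant* matrix $\mathcal M(X,Y)$ has $N\times N$ blocks, equal to $X$ on the diagonal and to $Y$ elsewhere.

In (2), the pair $(H,K)$ ranges over a set $\mathcal U_H$ and the pair $(C,B)$ over a set $\mathcal U_C$. The following is assumed throughout.

**Assumption A.** Both sets are nonempty and compact. We have $\mathcal M(C,B)\succeq0$ on $\mathcal U_C$, and $\mathcal M(C_0,B_0)\succ0$ for a nominal pair $(C_0,B_0)\in\mathcal U_C$.

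The problem is to minimize, over $G\in\mathbb R^{mN\times nN}$,

$$\Gamma(G)=\max_{\|x_i\|_T\le L,\ (H,K)\in\mathcal U_H}\|(I-G\mathcal M(H,K))x\|^2+\max_{(C,B)\in\mathcal U_C}\operatorname{Tr}(G\mathcal M(C,B)G^T). \tag{3}$$

This function is convex, coercive and invariant under simultaneous permutations of the block rows and columns of $G$. Averaging a minimizer over these permutations gives a minimizer of the form $\mathcal M(G_0,G_1)$. This is the argument of [2, Theorem 2].

We parametrize such matrices by $A=(A_0,A_1)$, where

$$A_0=G_0+(N-1)G_1,\qquad A_1=G_0-G_1 .$$

Then $\mathcal M(G_0,G_1)=\Pi\otimes A_0+(I-\Pi)\otimes A_1$ with $\Pi=\mathbf 1\mathbf 1^T/N$. Similarly, put

$$H^{(0)}=H+(N-1)K,\quad H^{(1)}=H-K,\quad C^{(0)}=C+(N-1)B,\quad C^{(1)}=C-B.$$

The objective becomes $\Gamma(A)=\beta(A)+\nu(A)$, where

$$\beta(A)=\max_{\|x_i\|_T\le L,\ \mathcal U_H}\Big\{N\|(I-A_0H^{(0)})\bar x\|^2+\sum_{i=1}^N\|(I-A_1H^{(1)})(x_i-\bar x)\|^2\Big\}, \tag{4}$$

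$$\nu(A)=\max_{\mathcal U_C}\big\{\operatorname{Tr}(A_0C^{(0)}A_0^T)+(N-1)\operatorname{Tr}(A_1C^{(1)}A_1^T)\big\}. \tag{5}$$

The *ellipsoidal-like sets* of [2] are given by

$$K=0,\quad H=H_0+\Delta,\quad\|\Delta\|\le\rho_H,\qquad B=B_0,\quad\|C-C_0\|\le\rho_C, \tag{6}$$

subject to positive semidefiniteness. For these sets, the maximum in (5) is attained with $C\succeq C_0$ [2, Lemma 1]. It is therefore immaterial whether semidefiniteness is imposed on $C$ or on $\mathcal M(C,B_0)$, and

$$\nu(A)=\operatorname{Tr}(A_0C_0^{(0)}A_0^T)+(N-1)\operatorname{Tr}(A_1C_0^{(1)}A_1^T)+\rho_C\|A_0^TA_0+(N-1)A_1^TA_1\|. \tag{7}$$

## 3. The SDP Bound for Even and Odd N

Define

$$\tau_j=\max_{\|v\|_T\le1,\ \mathcal U_H}\|(I-A_jH^{(j)})v\|^2,\qquad \Gamma_{\rm rel}(A)=NL^2\max\{\tau_0,\tau_1\}+\nu(A). \tag{8}$$

For the sets (6), the proof of [2, Theorem 3] correctly constructs a semidefinite representation of $\Gamma_{\rm rel}$. This is the function that the SDP minimizes.

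**Theorem 1.** *If $N$ is even, then $\Gamma(A)=\Gamma_{\rm rel}(A)$ for all $A$. If $N$ is odd, then*

$$(1-N^{-2})\,\Gamma_{\rm rel}(A)\le\Gamma(A)\le\Gamma_{\rm rel}(A).$$

*In particular, for odd $N$ every minimizer $A$ of $\Gamma_{\rm rel}$ satisfies $\Gamma(A)\le\frac{N^2}{N^2-1}\min\Gamma$.*

*Proof.* The expression in (4) is at most

$$N\tau_0\|\bar x\|_T^2+\tau_1\sum_i\|x_i-\bar x\|_T^2\le\max\{\tau_0,\tau_1\}\sum_i\|x_i\|_T^2\le NL^2\max\{\tau_0,\tau_1\}. \tag{9}$$

Equal signals give $\beta\ge NL^2\tau_0$. Now let $v$ attain $\tau_1$, and take $x_i=\pm Lv$ with the signs as balanced as possible. This gives $\beta\ge NL^2\tau_1$ for even $N$, and $\beta\ge(N-1/N)L^2\tau_1$ for odd $N$. Since $\nu\ge0$, the claims follow. □

When $N$ is odd and the model is uncertain, optimality of the SDP estimator requires an alignment of its two components.

**Proposition 1.** *Consider the sets (6) with $N$ odd and $\rho_H>0$. Suppose that $A$ minimizes both $\Gamma_{\rm rel}$ and $\Gamma$, and that $A_0,A_1\ne0$. Then a single pair $(v,\Delta)$ attains both $\tau_0$ and $\tau_1$.*

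*Proof.* By (7), shrinking either $A_j$ decreases $\nu$ at first order. Since $A$ minimizes $\Gamma_{\rm rel}$, it follows that $\tau_0=\tau_1=:\tau$. Also $\tau>0$, because $\rho_H>0$ and $A_j\ne0$. Equal signals show that $\beta(A)=NL^2\tau$.

If every maximizer in (4) had equal signals, Danskin's formula (Appendix B) would give $\beta$ a zero derivative in the direction $(0,-A_1)$. Then $A$ would not minimize $\Gamma$. Hence some maximizer $(x,\Delta)$ has signals that are not all equal, and equality holds for it throughout (9).

Call $v\ne0$ *extremal for $A_j$* if $\|(I-A_j(H_0+\Delta))v\|^2=\tau\|v\|_T^2$. For such $v$, the vector $\Delta v$ maximizes a nonconstant convex quadratic function over the ball of radius $\rho_H\|v\|$. Thus $\|\Delta v\|=\rho_H\|v\|$. Together with $\|\Delta\|\le\rho_H$, this shows that $v$ spans the row space of $\Delta$. All extremal vectors are therefore parallel.

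By equality in (9), every nonzero $x_i-\bar x$ is extremal for $A_1$, and $\|x_i\|_T=L$ for all $i$. If $\bar x=0$, an odd number of parallel vectors of equal nonzero length would sum to zero. So $\bar x\ne0$, and $\bar x$ is extremal for $A_0$. The pair $(\bar x/\|\bar x\|_T,\Delta)$ has the required property. □

## 4. Examples for an Odd Number of Signals

In both examples $N\ge3$ is any odd integer, and the hypotheses of [2, Theorem 3] hold.

### 4.1. Sharpness of the Factor in Theorem 1

Let $m=n=1$, $H_0=T=L=1$ and $\rho_H=\rho_C=0$. Choose $C_0,B_0$ so that $C_0^{(0)}=\delta$ and $C_0^{(1)}=1/\delta$, where $\delta>0$, and put $s=\delta+(N-1)/\delta$.

The unique minimizer of $\Gamma_{\rm rel}$ is $A_0=A_1=N/(N+s)$. Its worst-case MSE is attained by equal signals and equals $Ns/(N+s)$. On the other hand, $(A_0,A_1)=(1,0)$ has worst-case MSE

$$\max_{|x_i|\le1}\sum_i(x_i-\bar x)^2+\delta=N-\frac1N+\delta .$$

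The ratio tends to $N^2/(N^2-1)$ as $\delta\to0$. For $N=3$ and $\delta=0.01$, the two values are approximately $2.956$ and $2.677$.

### 4.2. White Noise with Common Interference

Let $m=1$, $T=L=1$, $H_0=h\in\mathbb R^n$, $0<\rho_H<\|h\|$ and $\rho_C=0$. Let $C_0=I+B_0$ with $B_0\succeq0$. We claim that the SDP estimator is suboptimal *whenever $h$ is not an eigenvector of $B_0$*.

Writing $A_j=a_j^T$, we have

$$\Gamma_{\rm rel}=N\max_j\big(|1-a_j^Th|+\rho_H\|a_j\|\big)^2+a_0^T(I+NB_0)a_0+(N-1)\|a_1\|^2 .$$

Taking $a_0=a_1$ to be a small positive multiple of $h$ gives a value below $N$. Thus both vectors are nonzero at a minimizer. The vector $a_1$ is parallel to $h$, since otherwise projecting it onto $h$ lowers the objective.

The vector $a_0$ is not parallel to $h$. If it were, choose $p\perp h$ with $p^TB_0h\ne0$. Replacing $a_0$ by $a_0+tp$ would change the first term by $O(t^2)$ and the second at first order in $t$.

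Finally, $\tau_j$ is attained only when $\Delta=\pm\rho_Ha_j/\|a_j\|$. No $\Delta$ serves for both indices, so Proposition 1 proves the claim.

## 5. The Structure of the Worst-Case Signals: General Uncertainty Sets

We need two lemmas. The first extracts a suitable direction from a collection of unit vectors. Its proof combines a vector form of the classical bound on sample kurtosis [8] with the random-sign argument used for the S-lemma in [5].

**Lemma 1.** *Let $x_1,\dots,x_M$ be unit vectors, not all equal, with mean $c$. Put $r=(1-\|c\|^2)^{1/2}$ and $\gamma=\frac{M-2}{2\sqrt{M-1}}$. For every symmetric matrix $U$ there is a unit vector $v$ such that*

$$|c^Tv|\le\gamma r,\qquad Mr^2\,v^TUv\le\sum_{i=1}^M(x_i-c)^TU(x_i-c). \tag{10}$$

*Proof.* Let $D$ have columns $d_i=x_i-c$, and put $a=D^Tc$ and $P=I-\mathbf 1\mathbf 1^T/M$. Then

$$DP=D,\qquad\|D\|^2=Mr^2,\qquad\mathbf 1^Ta=0,\qquad\|d_i\|^2=r^2-2a_i .$$

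The symmetric matrix $Z=P\operatorname{Diag}(a)P$ satisfies $Z\mathbf 1=0$, $\operatorname{Tr}Z=0$ and $\|Z\|^2=(1-2/M)\|a\|^2$. Its $M-1$ eigenvalues on $\mathbf 1^\perp$ sum to zero. By the Cauchy–Schwarz inequality, each of them satisfies $\lambda^2\le(M-2)(\|Z\|^2-\lambda^2)$. Hence $\|Z\|_2\le2\gamma\|a\|/\sqrt M$, and

$$2\|a\|^2=-\sum_ia_i\|d_i\|^2=-\operatorname{Tr}(ZD^TD)\le2\gamma\sqrt M\,r^2\|a\| .$$

Consequently the matrix $\Theta=DD^T/(Mr^2)$, which has trace one, satisfies $c^T\Theta c\le\gamma^2r^2$.

Put $Q_1=cc^T-\gamma^2r^2I$ and $Q_2=U-\operatorname{Tr}(U\Theta)I$, so that $\operatorname{Tr}(Q_j\Theta)\le0$ for $j=1,2$. Factor $\Theta=FF^T$ with $F$ of full column rank and $F^TQ_1F$ diagonal. Let $s$ be a vector of independent uniform signs. The vector $Fs$ is always nonzero and satisfies $(Fs)^TQ_1Fs=\operatorname{Tr}(Q_1\Theta)\le0$. The mean of $(Fs)^TQ_2Fs$ is zero, so some $s$ makes this quantity nonpositive. Normalizing the corresponding $Fs$ gives $v$. □

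**Lemma 2.** *Let $N=2k+1\ge3$ and $S_0,S_1\succeq0$. The maximum of*

$$f(x)=N\bar x^TS_0\bar x+\sum_{i=1}^N(x_i-\bar x)^TS_1(x_i-\bar x)$$

*over $\|x_i\|\le1$ is attained at a configuration consisting of three unit vectors, not necessarily distinct, with multiplicities $k,k,1$.*

*Proof.* Since $f$ is convex, it has a maximizer consisting of unit vectors. Put $\lambda=\lambda_{\max}(S_1)$. If $\lambda_{\max}(S_0)\ge\lambda$, then $N$ copies of a leading eigenvector of $S_0$ are optimal.

Otherwise, put $U=\lambda I-S_1\succeq0$ and $V=\lambda I-S_0\succ0$, and choose a unit vector $u$ with $Uu=0$. On configurations of unit vectors we have $f=N\lambda-E$, where

$$E(x)=N\bar x^TV\bar x+\sum_i(x_i-\bar x)^TU(x_i-\bar x).$$

We transform an arbitrary configuration of unit vectors into one of the required form without increasing $E$.

Write $x_i=\xi_iu+\eta_i$ with $\eta_i\perp u$. Then $|\xi_i|=\phi(\eta_i)$, where $\phi(\eta)=(1-\|\eta\|^2)^{1/2}$ is concave on the unit ball. Moreover $E(x)=\mathcal E(\bar\xi,\eta)$, where

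$$\mathcal E(\zeta,\eta)=N(\zeta u+\bar\eta)^TV(\zeta u+\bar\eta)+\sum_i(\eta_i-\bar\eta)^TU(\eta_i-\bar\eta)$$

is a nonnegative quadratic form in the independent variables $\zeta,\eta_1,\dots,\eta_N$. We use two operations.

*Averaging.* Replacing a group of the $\eta_i$ by their mean leaves $\bar\eta$ unchanged and does not increase $\mathcal E$.

*Scaling.* Suppose that $\|\eta_i\|\le1$ for all $i$, and that signs $\epsilon_i$ satisfy

$$\sigma:=\sum_i\epsilon_i\in\{-1,1\},\qquad\sigma\Big(\sum_i\epsilon_i\phi(\eta_i)-N\zeta\Big)\le0. \tag{11}$$

The function $\sum_i\epsilon_i\phi(t\eta_i)-Nt\zeta$ equals $\sigma$ at $t=0$, so it vanishes at some $t\in(0,1]$. The unit vectors $x_i'=\epsilon_i\phi(t\eta_i)u+t\eta_i$ then have mean $t(\zeta u+\bar\eta)$. Therefore $E(x')=t^2\mathcal E(\zeta,\eta)\le\mathcal E(\zeta,\eta)$.

*Step 1: making $k$ vectors equal.* After relabeling, and replacing $x$ by $-x$ if necessary, we have $\xi_i\ge0$ for $i\le k+1$. Put $\zeta=\bar\xi$, and let $\eta_-$ be the mean of the last $k$ vectors $\eta_i$. By concavity,

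$$N\zeta\ge\sum_{i\le k+1}\phi(\eta_i)-\sum_{i>k+1}\phi(\eta_i)\ge\sum_{i\le k+1}\phi(\eta_i)-k\phi(\eta_-).$$

Average the last $k$ vectors $\eta_i$. Now (11) holds with $k+1$ plus signs followed by $k$ minus signs, and we apply scaling. Renaming the resulting vectors, we may assume that

$$\xi_i\ge0\quad(i\le k+1),\qquad x_i=-\phi(\eta_-)u+\eta_-\quad(i>k+1).$$

*Step 2: the remaining $k+1$ vectors.* If $x_1,\dots,x_{k+1}$ are equal, we are done. Otherwise apply Lemma 1 to them, with $M=k+1$ and $\gamma=(k-1)/(2\sqrt k)$. Write their mean as $c=\alpha u+\eta_+$, where $\alpha\ge0$ and $\eta_+\perp u$. There are two cases.

*Case 1: $\alpha\ge\gamma r$.* Choose the sign of $v$ in (10) so that $u^Tv\ge0$. The path $(v+tu)/\|v+tu\|$, $0\le t\le\infty$, joins $v$ to $u$. Along it the quadratic form of $U$ never exceeds $v^TUv$, because $Uu=0$ and $\|v+tu\|\ge1$. By continuity, and a change of sign if needed, there is a unit vector $v'$ with

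$$c^Tv'=\gamma r,\qquad v'^TUv'\le v^TUv .$$

Replace the first $k+1$ signals by

$$k\text{ copies of }\ c+\frac r{\sqrt k}\,v'\qquad\text{and one copy of }\ c-r\sqrt k\,v' .$$

These are unit vectors, since $\|c\|^2=1-r^2$ and $2\gamma\sqrt k=k-1$. Their mean is still $c$. Hence $E$ changes only through $\sum_{i\le k+1}(x_i-c)^TU(x_i-c)$. The new value of this sum is $(k+1)r^2v'^TUv'$, which by (10) is at most the old one. The multiplicities are now $k,1,k$.

*Case 2: $\alpha<\gamma r$.* Since $\phi(\eta_+)^2=\alpha^2+r^2$, we have

$$\frac{\alpha}{\phi(\eta_+)}<\frac\gamma{\sqrt{1+\gamma^2}}=\frac{k-1}{k+1}.$$

With $\zeta=\bar\xi$, it follows that

$$N\zeta=(k+1)\alpha-k\phi(\eta_-)<(k-1)\phi(\eta_+)-k\phi(\eta_-).$$

Average the first $k+1$ vectors $\eta_i$, so that they all become $\eta_+$. The last inequality gives (11) with $k$ plus signs followed by $k+1$ minus signs. Scaling produces a configuration with multiplicities $k,1,k$. □

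**Theorem 2.** *Let $\mathcal U_H$ be any nonempty compact set, and let $k=\lfloor N/2\rfloor$. For every $A$, the maximum in (4) is attained at an input of the form*

$$(\underbrace{v_1,\dots,v_1}_{k},\ \underbrace{v_2,\dots,v_2}_{k},\ \underbrace{v_3}_{N-2k}),\qquad\|v_j\|_T=L. \tag{12}$$

*Proof.* Fix a maximizing pair $(H,K)$ and substitute $x_i=LT^{-1/2}x_i'$. The objective then has the form $f$ of Lemma 2, which settles the case of odd $N$. For even $N$, the upper bound $N\max_j\lambda_{\max}(S_j)$ is attained by equal signals or by balanced opposite signals. □

**Remark 1.** The third vector is needed for every odd $N\ge3$ and $m\ge2$. Take $T=I$, a known model $H=I$, $K=0$, and $A=(I,0)$. The worst inputs are exactly the configurations of vectors of norm $L$ with zero sum, such as a regular $N$-gon. Such a configuration cannot take only two values when $N$ is odd.

## 6. Polynomial-Time Solution of the Estimation Problem: Structured Uncertainty Sets

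We now let $\mathcal U_H$ consist of the pairs

$$\begin{pmatrix}H\\K\end{pmatrix}=\begin{pmatrix}H_0\\K_0\end{pmatrix}+\sum_{l=1}^pP_l\Delta_lR_l. \tag{13}$$

The matrices $P_l,R_l$ are given. Each block $\Delta_l$ has arbitrary size and ranges over the unit ball of either the Frobenius or the spectral norm.

**Theorem 3.** *Fix $p$. Let $\mathcal U_H$ be given by (13), and let $\mathcal U_C$ satisfy Assumption A. Suppose that $H_0,K_0,P_l,R_l,T,L,C_0,B_0$ are rational, and that an oracle evaluates $\nu$ at rational points to any prescribed accuracy. Then, for every $N\ge2$ and $\varepsilon\in(0,1)$, one can compute rational $G_0,G_1\in\mathbb R^{m\times n}$ with*

$$\Gamma(\mathcal M(G_0,G_1))\le\min_{G\in\mathbb R^{mN\times nN}}\Gamma(G)+\varepsilon$$

*in oracle time polynomial in the bit size of the data, $\log N$ and $\log(1/\varepsilon)$. For the sets (6) with rational data, no oracle is needed.*

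*Proof.* We first show how to decide whether $\beta(A)\ge t$ for rational $A$ and $t$.

Let $X=(v_1,v_2,v_3)$ and $\mu=(k,k,N-2k)^T$. Put $\Omega_0=\mu\mu^T/N$ and $\Omega_1=\operatorname{Diag}(\mu)-\Omega_0$. By Theorem 2, $\beta(A)$ is the maximum of

$$\sum_{j=0}^1\operatorname{Tr}(\Omega_jE_j^TE_j),\qquad E_j=(I-A_jH^{(j)})X, \tag{14}$$

subject to (13) and the three equations $v_i^TTv_i=L^2$.

The block $\Delta_l$ enters only through $\Delta_lR_lX$. We may therefore restrict it to the form $W_lV_l^T$, where both factors have three columns, $\|V_l\|_2\le1$, and $W_l$ lies in the unit ball of the norm prescribed for $\Delta_l$. Indeed, every such product is admissible. Conversely, given $\Delta_l$, let $V_l$ consist of an orthonormal basis of the range of $R_lX$, padded with zero columns, and take $W_l=\Delta_lV_l$.

For a matrix $V$ with three columns, $\|V\|_2\le1$ holds exactly when $V^TV+S^TS=I_3$ for some $S\in\mathbb R^{3\times3}$. A Frobenius bound becomes an equation on adding a squared scalar slack. Thus all constraints are expressed by $O(p+1)$ quadratic equations.

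Put $P_l^{(0)}=(I,\ (N-1)I)P_l$ and $P_l^{(1)}=(I,\ -I)P_l$. Then $E_j=Y_jZ$, where

$$Y_j=\big((I-A_jH_0^{(j)})X,\ -A_jP_1^{(j)}W_1,\ \dots,\ -A_jP_p^{(j)}W_p\big),\qquad Z=\begin{pmatrix}I_3\\V_1^TR_1X\\\vdots\\V_p^TR_pX\end{pmatrix}.$$

The entries of $Y_0^TY_0$, $Y_1^TY_1$ and $Z$ are $O((p+1)^2)$ polynomials of degree at most two in the variables. The objective (14) is a polynomial of degree at most three in these entries.

Express the condition that (14) is at least $t$ with one more squared slack, and sum the squares of all the equations. We find that $\beta(A)\ge t$ if and only if a polynomial of degree at most six in $O((p+1)^2)$ quadratic functions has a real zero. The number of variables does not depend on $N$, and the coefficients have bit size polynomial in $\log N$ and the sizes of the data, $A$ and $t$. Since $p$ is fixed, the theorem of Grigoriev and Pasechnik (Appendix B) decides this in polynomial time.

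By (9), $\beta(A)$ has an explicit upper bound of polynomial bit size. Bisection therefore evaluates $\beta(A)$, and hence $\Gamma(A)$, to any prescribed accuracy in oracle-polynomial time.

Finally, let $\lambda_*=\min_j\lambda_{\min}(C_0^{(j)})>0$. A minimizer $A$ satisfies

$$\lambda_*(\|A_0\|^2+\|A_1\|^2)\le\Gamma(A)\le\Gamma(0)=NL^2/\lambda_{\min}(T).$$

It thus lies in a centered ball whose radius $R$ can be computed and has polynomial bit size. Minimizing the convex function $\Gamma$ over the ball of radius $R+1$ by the ellipsoid method (Appendix B) gives a rational $\varepsilon$-minimizer $A$. Set $G_0=(A_0+(N-1)A_1)/N$ and $G_1=(A_0-A_1)/N$. By Section 2, this estimator is $\varepsilon$-optimal among all linear estimators.

The sets (6) have $p=1$, and (7) evaluates $\nu$ for them in polynomial time. □

## 7. Nonexistence of an SDP Formulation for Odd N: Ellipsoidal-like Uncertainty Sets

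A *spectrahedral shadow*, or briefly a *shadow*, is an affine image of the solution set of a linear matrix inequality. Affine sections and affine images of shadows are shadows. A convex function is *semidefinite representable* if its epigraph is a shadow.

For even $N$ and the sets (6), Theorem 1 and [2] provide such a representation of $\Gamma(A)$. We show that for odd $N$ there need not be one. Parity enters through the following lemma, in which $\kappa=(N^2-1)^{-1/2}$.

**Lemma 3.** *Let $N\ge3$ be odd and $d\ne0$. If unit vectors $x_1,\dots,x_N$ satisfy*

$$\bar x=z,\qquad\sum_i(x_i-z)(x_i-z)^T=Ndd^T, \tag{15}$$

*then $\|z\|^2+\|d\|^2=1$ and $|z^Td|\ge\kappa\|d\|^2$. Conversely, such vectors exist whenever $\|z\|^2+\|d\|^2=1$ and $z^Td=\kappa\|d\|^2$.*

*Proof.* Condition (15) means that $x_i=z+t_id$ with $\sum t_i=0$ and $\sum t_i^2=N$. Averaging $\|x_i\|^2=1$ gives $\|z\|^2+\|d\|^2=1$.

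Put $\theta=z^Td/\|d\|^2$. Then $t_i^2+2\theta t_i=1$, so $t_i=-\theta+\epsilon_i\sqrt{1+\theta^2}$ for some signs $\epsilon_i$. Their sum is odd, so $\sum t_i=0$ implies $N|\theta|\ge\sqrt{1+\theta^2}$. This is the inequality $|\theta|\ge\kappa$.

For the converse, use the same formula for $t_i$ with $\theta=\kappa$ and $\sum\epsilon_i=1$. □

**Theorem 4.** *Consider the sets (6) with $N\ge3$ odd, $m\ge6$, $n\ge2m$, $T=I$ and $0<\rho_H\le\sigma_{\min}(H_0)/2$. For every $L>0$, $\rho_C\ge0$ and $\mathcal M(C_0,B_0)\succ0$, neither $\Gamma(A)$ nor $\Gamma(G)$ is semidefinite representable.*

*Proof.* It suffices to treat $\Gamma(A)$, which is a restriction of $\Gamma(G)$ to a subspace. Suppose that it is representable, and write $\rho=\rho_H$. Starting from one subdifferential, we shall obtain the set of Lemma 5 in Appendix A by affine sections and images. This will be a contradiction.

*Step 1: the base point.* Take a thin singular value decomposition $H_0=U\Sigma V^T$. Since $n\ge2m$, there is $U'\in\mathbb R^{n\times m}$ with orthonormal columns orthogonal to those of $U$. Put $\Lambda=(\rho^{-2}I-\Sigma^{-2})^{1/2}$ and

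$$F=V(\Sigma^{-1}U^T+\Lambda U'^T),\qquad J=V(\Sigma^{-1}U^T-\Sigma^{-2}\Lambda^{-1}U'^T).$$

Direct multiplication gives

$$FH_0=JH_0=I,\qquad FF^T=\rho^{-2}I,\qquad JF^T=0,\qquad\rho^2\|J\|_2^2=\frac{\rho^2}{\sigma_{\min}(H_0)^2-\rho^2}\le\frac13. \tag{16}$$

Let $A^*=(0,F)$. By Lemma 4, $\partial\Gamma(A^*)$ is a shadow. By (7), $\nu$ is differentiable at $A^*$, so $\partial\beta(A^*)$ is a shadow too. Since $\beta$ is proportional to $L^2$, we may take $L=1$.

*Step 2: the maximizers.* Write $z=\bar x$ and $Q=\sum_i(x_i-z)(x_i-z)^T$. Since $\|F\Delta\|\le1$, the expression in (4) at $A^*$ satisfies

$$N\|z\|^2+\operatorname{Tr}(F\Delta Q\Delta^TF^T)\le N\|z\|^2+\lambda_{\max}(Q)\le\sum_i\|x_i\|^2\le N.$$

Equality holds exactly when all $x_i$ are unit vectors, $Q=Ndd^T$ for some $d$, and $e=F\Delta d$ satisfies $\|e\|=\|d\|$. We choose the sign of $d$ so that $z^Td\ge0$.

If $d=0$, then $\|z\|=1$ and any admissible $\Delta$ is allowed. If $d\ne0$, equality in $\|F\Delta d\|\le\rho^{-1}\|\Delta d\|\le\|d\|$ forces $\Delta d$ into the range of $F^T$ and forces $\Delta$ to vanish on $d^\perp$. Hence

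$$\Delta=\rho^2F^Ted^T/\|d\|^2, \tag{17}$$

and in particular $J\Delta=0$. Conversely, (17) is admissible and gives $F\Delta d=e$ for every $e$ with $\|e\|=\|d\|$.

By Danskin's formula, $\partial\beta(A^*)$ is the convex hull of the pairs

$$(\Phi_0,\Phi_1)=2N\big(-z(Hz)^T,\ e(Hd)^T\big),\qquad H=H_0+\Delta,$$

taken over these maximizers. Apply the linear map

$$(X,Y,W)=\tfrac1{2N}\big(-\Phi_0J^T,\ \Phi_1J^T,\ \Phi_1(F-J)^T\big).$$

By (16), the image is a shadow $\mathcal K$ that is the convex hull of the points

$$(zz^T,\ ed^T,\ ee^T)\quad(d\ne0),\qquad\big(z(z+J\Delta z)^T,\ 0,\ 0\big)\quad(d=0). \tag{18}$$

*Step 3: two sections.* Split vectors of $\mathbb R^m$ as $e=(e',e'',e''')$, with blocks of sizes $1,2,m-3$. Define

$$D=\operatorname{Diag}\big(\sqrt{3/2},\ \sqrt{1/2}\,I_2,\ I_{m-3}\big),\qquad R=\kappa\operatorname{Diag}\big(\tfrac{11}{10},\ I_2,\ \tfrac{17}{20}I_{m-3}\big),$$

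and the linear functions

$$\ell_1=\operatorname{Tr}W+\operatorname{Tr}(DWD)-2\operatorname{Tr}(DY),\qquad\ell_2=\operatorname{Tr}(R^{-1}X)+\operatorname{Tr}\big((R-2\kappa I)DWD\big).$$

At each point (18) we have $\ell_1=\|d-De\|^2$, because $\|e\|=\|d\|$. Thus $\mathcal K\cap\{\ell_1=0\}$ is the convex hull of those points (18) for which $d=De$.

At such a point with $d=0$, (16) gives

$$\ell_2\ge\frac1\kappa\Big(\frac{10}{11}-\frac{20}{17\sqrt3}\Big)>0 .$$

At such a point with $d\ne0$, Lemma 3 gives

$$\ell_2=\|R^{-1/2}z-R^{1/2}d\|^2+2(z^Td-\kappa\|d\|^2)\ge0 .$$

Therefore $\mathcal K\cap\{\ell_1=\ell_2=0\}$ is the convex hull of the points $(zz^T,ed^T,ee^T)$ for which

$$d=De,\quad z=Rd,\quad\|d\|=\|e\|,\quad d^T(R-\kappa I)d=0,\quad\|z\|^2+\|d\|^2=1. \tag{19}$$

Every solution of (19) does occur, by (17) and the converse part of Lemma 3.

The third equation in (19) says that $|e'|=\|e''\|$, and the fourth that $|e'|=\|e'''\|$. The last equation fixes the common value at a constant $c>0$. Projecting onto $W$, we conclude that

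$$\operatorname{conv}\{ee^T:\ |e'|=\|e''\|=\|e'''\|=c\}$$

is a shadow. This contradicts Lemma 5. □

**Remark 2.** Theorem 4 excludes representations of the worst-case MSE as a function of the estimator, which is the kind of formulation constructed in [2]. It makes no assertion outside its hypotheses, in particular for $m\le5$ or $\rho_H=0$. Theorems 2 and 3 cover those cases as well.

## Appendix

### A. Spectrahedral Shadows

The first lemma is a standard consequence of conic duality [5].

**Lemma 4.** *Let $\mathcal S=\{\xi\in\mathcal A:M(\xi)\succeq0\}$ be nonempty, where $\mathcal A$ is an affine space and $M$ is affine. An affine function $g$ is nonnegative on $\mathcal S$ if and only if there are $Z\succeq0$ and $s\ge0$ with*

$$g(\xi)=\operatorname{Tr}(ZM(\xi))+s\qquad\text{for all }\xi\in\operatorname{aff}\mathcal S. \tag{20}$$

*Consequently, the subdifferentials of a finite, semidefinite representable function are shadows.*

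*Proof.* Sufficiency is clear. For necessity, take $\xi_0$ in the relative interior of $\mathcal S$. The kernel of $M(\xi_0)$ lies in the kernel of $M(\xi)$ for all $\xi\in\mathcal S$, and hence for all $\xi\in\operatorname{aff}\mathcal S$. On this affine hull, the matrix inequality is equivalent to its compression to the range of $M(\xi_0)$. The compression is strictly feasible, so conic duality gives (20).

For the last claim, let $\mathcal S$ project onto the epigraph $\{(A,t):t\ge\Gamma(A)\}$. Then $\Phi\in\partial\Gamma(A^*)$ exactly when $t-\Gamma(A^*)-\langle\Phi,A-A^*\rangle$ is nonnegative on $\mathcal S$. For this function, (20) is a finite system of linear equations in $(\Phi,Z,s)$. □

The next proof uses an idea of [17, 10]: a semidefinite lift yields sum-of-squares certificates whose terms are smooth at a generic point. We apply it on a curve with a cusp.

**Lemma 5.** *Let $m\ge6$ and $\mathcal Y=\{q=(1,a,b):a\in\mathbb R^2,\ b\in\mathbb R^{m-3},\ \|a\|=\|b\|=1\}$. Then $\mathcal C=\operatorname{conv}\{qq^T:q\in\mathcal Y\}$ is not a shadow.*

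*Proof.* Suppose that $\mathcal C=\pi(\mathcal S)$, with $\mathcal S$ as in Lemma 4 and $\pi$ affine. Choose a semialgebraic map $\xi:\mathcal Y\to\mathcal S$ with $\pi(\xi(q))=qq^T$. The semialgebraic map $\Psi(q)=M(\xi(q))^{1/2}$ is continuously differentiable near some $q^\circ\in\mathcal Y$.

Orthogonal transformations of $a$ and of $b$ act transitively on $\mathcal Y$ and linearly on $\mathcal C$. We may thus assume that $q^\circ$ has $a=(0,1)$ and $b=(0,0,1,0,\dots,0)$.

The functions

$$h(q)=(a_1+a_2-1-b_1)^2+(b_3-a_2)^2+\sum_{j\ge4}b_j^2,\qquad g(q)=a_1+b_1$$

are linear in $qq^T$, and both vanish at $q^\circ$. At a zero of $h$ in $\mathcal Y$ we have

$$b_2^2=a_1^2-b_1^2=(1-a_2)\,g(q).$$

This gives $g(q)\ge0$ if $a_2<1$, while $a_2=1$ forces $a_1=b_1=0$. Since $h\ge0$, the function $g$ is nonnegative on the whole section $\mathcal C\cap\{h=0\}$.

Apply Lemma 4 to the preimage of this section in $\mathcal S$. We obtain

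$$g(q)=\|Z^{1/2}\Psi(q)\|^2+s\qquad\text{whenever }q\in\mathcal Y,\ h(q)=0 .$$

At $q^\circ$ this forces $s=0$ and $Z^{1/2}\Psi(q^\circ)=0$. Hence $g(q)=O(\|q-q^\circ\|^2)$ on the zero set of $h$.

For small $t>0$, however, this zero set contains the point $q(t)$ given by $a=(\sin t,\cos t)$ and

$$b=\Big(\sin t+\cos t-1,\ \sqrt{(1-\cos t)(2\sin t+\cos t-1)},\ \cos t,\ 0,\dots,0\Big).$$

Here $\|q(t)-q^\circ\|=O(t)$, whereas $g(q(t))=2t+O(t^2)$. This is a contradiction. □

### B. Known Results

**Quadratic maps** [12, Theorem 1.2 and Corollary 1.6]. Let $Q:\mathbb R^s\to\mathbb R^r$ have components of degree at most two, and let $P$ be a polynomial of degree at most $d$ in $r$ variables, all with integer coefficients. Whether $P(Q(x))=0$ has a real solution can be decided in $(ds)^{O(r)}$ arithmetic operations. The intermediate bit sizes are at most $(ds)^{O(r)}$ times that of the input.

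**Convex minimization** [13, Theorem 4.3.13]. Let $f:\mathbb R^s\to\mathbb R$ be convex and given by an oracle that evaluates it to any prescribed accuracy. For rational $R>0$ and $\varepsilon\in(0,1)$, one can find a rational $a$ with $f(a)\le\min_{\|x\|\le R}f(x)+\varepsilon$ in oracle time polynomial in $s$ and the bit sizes of $R$ and $\varepsilon$. This is weak minimization over the ball of radius $R+1$.

**Danskin's formula.** Let $f(a)=\max_{u\in\mathcal U}\varphi(a,u)$, where $\mathcal U$ is compact, $\varphi$ is convex in $a$, and $\varphi$ and $\nabla_a\varphi$ are continuous. Then $\partial f(a)$ is the convex hull of the gradients $\nabla_a\varphi(a,u)$ at the maximizers $u$.

**Semialgebraic maps** [7]. A surjective semialgebraic map has a semialgebraic right inverse. A semialgebraic map on a smooth semialgebraic manifold is continuously differentiable on a dense open subset.
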